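# Chebyshev distances of systems of $\min\!-\!\to$ fuzzy relational equations: a dichotomy over left-continuous t-norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite systems $\Gamma\,\Box_{\to}^{\min}x=\beta$, where $\to$ is the residual implicator of a left-continuous t-norm $T$. Formulas for the Chebyshev distance from $\beta$ to the consistent second members were known for the Gödel, Goguen and Łukasiewicz implications. We give one max-min-max formula for every $T$, and we prove that this distance is attained for all systems if and only if $T$ is conditionally cancellative. We then let the matrix change together with $\beta$, with a weight on each coefficient. The formula remains exact for all systems and weights if and only if $a\mapsto(a\to y)$ is continuous for a dense set of $y$. For every other $T$, the weighted distance is NP-hard to approximate within any constant factor when the weights are part of the input. For continuous t-norms, both conditions mean that $T$ is Archimedean. For the Gödel implication with unit weights, an explicit formula approximates the distance within a factor $2$, and every smaller factor is NP-hard.

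## 1 Introduction

The theory of fuzzy relational equations began with Sanchez's consistency criterion for max-min systems [19]. Criteria of the same kind are known for $\min\!-\!\to$ systems [17, 18]. When a system fails the test, one asks how much its data must change to make it consistent. Cuninghame-Green and Cechlárová [8] and Li and Fang [15] studied this question in the $L_\infty$ norm for max-min and max-$T$ systems.

For a system $\Gamma\,\Box_{\to}^{\min}x=\beta$, Baaj [1] expressed the Chebyshev distance $\nabla$ of the second member as the infimum of the solutions of a vector inequality. He solved this inequality separately for the Gödel, Goguen and Łukasiewicz implications [1, Theorems 2, 3 and 5]. He also showed that $\nabla$ is always attained in the last two cases, but not in the first. The later work that we know of concerns other compositions. The formulas for three max-$T$ compositions are put in a common max-min-max form in [2]. A formula for the least change of the *matrix* of a max-min system is given in [3], following algorithms in [7, 15]. The $L_1$ and $L_2$ norms are treated in [4].

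Here we extend the results of [1] in two directions. The t-norm is only assumed to be left-continuous, and the matrix may also change. A tolerance $\delta$ lets each $\beta_j$ move by $\delta$ and each coefficient $\gamma_{ji}$ by $w_{ji}\delta$. This defines a distance $\nabla_W$, which is the distance $\nabla$ of [1] when $W=0$. We compare it with

$$\Phi_W=\max_j\ \min_i\ \max_l\ \sigma_T(p_{ji},p_{li}),\qquad p_{ji}=(\gamma_{ji},w_{ji},\beta_j),$$

where $\sigma_T$ is the threshold of one monotone scalar inequality. We give $\sigma_T$ in closed form for the three classical t-norms. Our results are the following.

- For every $T$, we have $\nabla=\Phi_0$ (Theorem 1). This distance is attained for all systems exactly when $T$ is conditionally cancellative (Theorem 2).
- The equality $\nabla_W=\Phi_W$ holds for all systems and weights exactly when $a\mapsto(a\to y)$ is continuous for a dense set of $y$ (Theorem 3).
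- For every other $T$, approximating $\nabla_W$ within any constant factor is NP-hard when $W$ is part of the input. If such a $T$ is continuous, some factor greater than $1$ remains NP-hard when all weights equal a fixed rational $\lambda>0$ (Theorem 4).
- For the Gödel implication with these uniform weights, the best polynomial-time approximation factor is $1+2\lambda/(1+\min(1,\lambda))$, unless P = NP (Theorem 5).

For continuous t-norms and uniform rational weights $\lambda$, this gives a complete classification:

| $T$ | $\lambda=0$ | $\lambda>0$ |
|---|---|---|
| nilpotent | formula, always attained | formula, always attained |
| strict | formula, always attained | formula, not always attained |
| non-Archimedean | formula, not always attained | NP-hard, not always attained |

Section 2 collects the background, and Section 3 develops the tools common to all t-norms. Section 4 treats a fixed matrix, and Section 5 a variable one. The hardness results are in Section 6, and the Gödel implication is studied in Section 7. We end with some open questions.

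## 2 Background

### 2.1 Notations

Vectors are ordered componentwise, and $\Vert\cdot\Vert$ is the $L_\infty$ norm. As in [1], for $z\in[0,1]$ and $\delta\ge0$ we write

$$x^+=\max(x,0),\qquad \underline z(\delta)=(z-\delta)^+,\qquad \overline z(\delta)=\min(z+\delta,1).$$

### 2.2 T-norms and residual implicators

Throughout, $T$ is a left-continuous t-norm and $a\to y=\max\{z\in[0,1]\mid T(a,z)\le y\}$. Thus

$$T(a,z)\le y\iff z\le (a\to y).\tag{1}$$

The implicator is decreasing in $a$, and it is increasing and right-continuous in $y$. We have $(1\to y)=y\le(a\to y)$, and $(a\to y)=1$ if and only if $a\le y$.

We use three known facts.

- **(F1)** [13] A continuous t-norm is Archimedean if and only if it has no idempotent in $(0,1)$. In that case there is a continuous, strictly decreasing $g:[0,1]\to[0,\infty]$ with $g(1)=0$ and $g(T(a,z))=\min(g(a)+g(z),g(0))$. The t-norm is *strict* if $g(0)=\infty$, and *nilpotent* otherwise.
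- **(F2)** [13] If $T$ is continuous and $u$ is idempotent, then $T(a,u)=\min(a,u)$ for all $a$.
- **(F3)** [5, 11] The implicator is continuous on $[0,1]^2$ if and only if $T$ is nilpotent.

In the situation of (F2), if $y<u$ and $y<a$, then $T(a,u)>y$. Hence

$$y<u\ \Longrightarrow\ (a\to y)\notin[u,1)\quad\text{for all }a\in[0,1].\tag{2}$$

The map $a\mapsto(a\to y)$ is called the *contour line* of $T$ at level $y$ [16].

**Definition 1.** Let $Y_T$ be the set of $y\in[0,1]$ whose contour line is continuous. We call $T$ *contour-dense* if $Y_T$ is dense in $[0,1]$. As usual, $T$ is *conditionally cancellative* if $T(a,z)=T(a,z')>0$ implies $z=z'$.

**Proposition 1.** *For a continuous t-norm, being Archimedean, being conditionally cancellative and being contour-dense are equivalent.*

*Proof.* Let $T$ be Archimedean. If $T(a,z)>0$, then $g(T(a,z))=g(a)+g(z)<\infty$, which gives conditional cancellativity. For $y>0$ we have $(a\to y)=g^{-1}((g(y)-g(a))^+)$, so $(0,1]\subseteq Y_T$.

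Otherwise, take an idempotent $u\in(0,1)$. Then $T(u,u)=T(u,1)>0$. For $y<u$, the contour line takes the values $1$ and $y$, and it omits $[u,1)$ by (2). So $Y_T$ does not meet $[0,u)$. ∎

**Example 1.** Without continuity, neither property of Definition 1 implies the other.

- Identify $[0,1]$ affinely with $[-1,1]$. Jenei's rotation of the product [12] equals $ab$ for $a,b>0$, equals $\max(-1,a/b)$ for $a\le0<b$, and equals $-1$ for $a,b\le0$. For $a>y$, the implicator is $y/a$ if $y>0$, is $a/y$ if $a\le0$, and is $ay$ if $y<0<a$. So every contour line with $y\ne0$ is continuous. However, $T(0,b)=0>-1$ for all $b>0$, so $T$ is not conditionally cancellative.
- Identify $(k,t)\in\{0,1,\dots\}\times(0,1]$ with $2^{-k-1}(1+t)$. Hájek's t-norm [10] is $T((k,t),(k',t'))=(k+k',tt')$, with $0$ absorbing. It is conditionally cancellative. Its contour line at level $(1,t)$ omits the points $(0,s)$ with $s<t$, so $Y_T$ does not meet $(1/4,1/2]$.

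### 2.3 Systems of $\min\!-\!\to$ fuzzy relational equations

Given $\Gamma=[\gamma_{ji}]\in[0,1]^{m\times n}$ and $\beta\in[0,1]^{m}$, the system $\Gamma\,\Box_\to^{\min}x=\beta$ reads

$$\min_{1\le i\le n}(\gamma_{ji}\to x_i)=\beta_j\qquad(1\le j\le m).$$

It is *consistent* if it has a solution $x\in[0,1]^n$. Put $\mathcal D=\{\Gamma\,\Box_\to^{\min}x\mid x\in[0,1]^n\}$. The Chebyshev distance of [1] is $\nabla=\inf_{d\in\mathcal D}\Vert\beta-d\Vert$. A vector $d\in\mathcal D$ at distance $\nabla$ from $\beta$ is a *Chebyshev approximation* of $\beta$.

## 3 General results for left-continuous t-norms

In this section we define the weighted distance, bound it from below by $\Phi_W$, and compute the function $\sigma_T$.

### 3.1 The weighted Chebyshev distance

**Definition 2.** Let $W=[w_{ji}]\in[0,\infty)^{m\times n}$. A number $\delta\in[0,1]$ is *admissible* if there is a consistent system $\Gamma'\,\Box_\to^{\min}x=d$ such that

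$$\Vert d-\beta\Vert\le\delta\qquad\text{and}\qquad|\gamma'_{ji}-\gamma_{ji}|\le w_{ji}\delta\quad\text{for all }j,i.$$

Let $E_W$ be the set of admissible numbers, and put $\nabla_W=\inf E_W$. The distance is *attained* if $\nabla_W\in E_W$. When all weights equal $\lambda$, we use the subscript $\lambda$ in place of $W$.

The set $E_W$ contains $1$ and is upward closed in $[0,1]$. We have $\nabla_0=\nabla$, while $\nabla_1$ is the $L_\infty$ distance from the pair $(\Gamma,\beta)$ to the set of all consistent systems of the same size.

**Notation 1.** A *cell* is a triple $p=(a,w,b)$ with $a,b\in[0,1]$ and $w\ge0$. For $\delta\ge0$, put

$$L_p(\delta)=T\big(\underline a(w\delta),\underline b(\delta)\big),\qquad U_p(\delta)=T\big(\overline a(w\delta),\overline b(\delta)\big),$$

$$H_p(\delta)=\big\{y\in[0,1]\ \big|\ |(a'\to y)-b|\le\delta\ \text{ for some }a'\in[\underline a(w\delta),\overline a(w\delta)]\big\}.$$

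The cells of the system are $p_{ji}=(\gamma_{ji},w_{ji},\beta_j)$. We write $L_{ji},U_{ji},H_{ji}$ for the corresponding objects, and we put $e_i(\delta)=\max_lL_{li}(\delta)$.

The function $L_p$ is decreasing and $U_p$ is increasing. Working with such endpoint values is familiar from interval-valued max-$T$ systems [14]. Here the endpoints do not always suffice, because a contour line may jump.

**Lemma 1.** *A number $\delta\in[0,1]$ is admissible if and only if there is $x\in[0,1]^n$ such that:*

1. *$x\ge e(\delta)$;*
2. *for every $j$ with $\beta_j+\delta<1$, there is $i$ with $x_i\in H_{ji}(\delta)$.*

*Proof.* $\Longrightarrow$: Take $\Gamma'$, $d$ and a solution $x$ as in Definition 2. For all $l,i$ we have $(\gamma'_{li}\to x_i)\ge d_l\ge\underline{\beta_l}(\delta)$. By (1), $x_i\ge T(\gamma'_{li},\underline{\beta_l}(\delta))\ge L_{li}(\delta)$. An index $i$ that realizes the minimum in row $j$ satisfies $x_i\in H_{ji}(\delta)$.

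$\Longleftarrow$: In each row with $\beta_j+\delta<1$, select an index $i$ with $x_i\in H_{ji}(\delta)$, and let $\gamma'_{ji}$ be a number $a'$ witnessing this. At all other positions put $\gamma'_{ji}=(\gamma_{ji}-w_{ji}\delta)^+$. Let $d=\Gamma'\,\Box_\to^{\min}x$.

Every term $\gamma'_{ji}\to x_i$ is at least $\beta_j-\delta$. This holds by construction at the selected positions, and by (1) and $x_i\ge L_{ji}(\delta)$ elsewhere. Also $d_j\le\beta_j+\delta$, either because of the selected term or because $\beta_j+\delta\ge1$. ∎

### 3.2 The function $\sigma_T$ and a lower bound

**Notation 2.** For cells $p=(a,w,b)$ and $q$, put

$$\sigma_T(p,q)=\sup\{\delta\in[0,1-b]\mid U_p(\delta)\le L_q(\delta)\},\qquad\sup\emptyset=0.\tag{3}$$

For a system with weights $W$, put

$$\tau_{ji}=\max_{1\le l\le m}\sigma_T(p_{ji},p_{li}),\qquad \Phi_W=\max_{1\le j\le m}\ \min_{1\le i\le n}\tau_{ji}.$$

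**Lemma 2.** *Let $\delta\in[0,1]$.*

1. *If $H_{ji}(\delta)$ contains a number $y\ge e_i(\delta)$, then $\tau_{ji}\le\delta$.*
2. *If $\tau_{ji}<\delta\le1-\beta_j$, then $e_i(\delta)<U_{ji}(\delta)$.*

*Proof.* For the first statement, suppose that $\tau_{ji}>\delta$. Then there are $l$ and $\delta'\in(\delta,1-\beta_j]$ with

$$U_{ji}(\delta')\le L_{li}(\delta')\le e_i(\delta)\le y.$$

Every $a'\in[0,1]$ with $a'\le\gamma_{ji}+w_{ji}\delta$ therefore satisfies $T(a',\beta_j+\delta')\le y$. By (1), $(a'\to y)\ge\beta_j+\delta'>\beta_j+\delta$. This contradicts $y\in H_{ji}(\delta)$.

For the second statement, (3) gives $L_{li}(\delta)<U_{ji}(\delta)$ for each of the finitely many $l$. ∎

**Proposition 2.** *For every system and every $W$, we have $\Phi_W\le\nabla_W$.*

*Proof.* Let $\delta$ be admissible, and fix $j$. If $\beta_j+\delta\ge1$, then $\tau_{ji}\le1-\beta_j\le\delta$ for all $i$. Otherwise, Lemmas 1 and 2 give an index $i$ with $\tau_{ji}\le\delta$. ∎

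The reverse inequality will come from the next lemma.

**Lemma 3.** *Let $p=(a,w,b)$ and $L_p(\delta)\le y<U_p(\delta)$. If $w=0$ or $y\in Y_T$, then $y\in H_p(\delta)$.*

*Proof.* By (1), we have $(\underline a(w\delta)\to y)\ge\underline b(\delta)$ and $(\overline a(w\delta)\to y)<\overline b(\delta)$. Under either hypothesis, the contour line at level $y$ maps $[\underline a(w\delta),\overline a(w\delta)]$ onto an interval, possibly a single point. By the two inequalities, this interval meets $[\underline b(\delta),\overline b(\delta)]$. ∎

### 3.3 Computing $\sigma_T$

The set in (3) is an initial segment of $[0,1-b]$. For any $T$, bisection therefore gives $\Phi_W$ to within $2^{-k}$ using $km^2n$ comparisons of two values of $T$. For the classical t-norms there are closed forms.

**Proposition 3.** *Let $p=(a,w,b)$ and $q=(c,v,z)$. If $a=w=0$, then $\sigma_T(p,q)=1-b$. Otherwise $\sigma_T(p,q)=\min(1-b,M^+)$ in each of the following cases.*

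1. *For Łukasiewicz's t-norm,*
$$M=\max\Big(\frac{1-a-b}{1+w},\ \frac{c+z-a-b}{2+w+v},\ \frac{c+z-1-b}{2+v}\Big).$$
2. *For the product, $M=\max(r(a,w),r(1,0))$. Here, with $K=cz-ab$ and $S=a+wb+c+vz$, we put $r(a,w)=0$ if $K\le0$, and otherwise*
$$r(a,w)=\frac{2K}{S+\sqrt{S^2+4(w-v)K}}.$$
3. *For the minimum,*
$$M=\max\Big(\min\Big(\frac{c-a}{w+v},\frac{z-a}{1+w}\Big),\ \min\Big(\frac{c-b}{1+v},\frac{z-b}{2}\Big)\Big).$$
*When $w=v=0$, the first fraction stands for $+\infty$ if $a\le c$, and for $-\infty$ otherwise.*

*Proof.* If $a=w=0$, then $U_p=0$ and the claim follows. Otherwise, it suffices to show that, for $0<\delta\le1-b$, the inequality in (3) is equivalent to $\delta\le M$.

1. We have $U_p(\delta)=\big(\min(a+b-1+(1+w)\delta,\ b+\delta)\big)^+$ and $L_q(\delta)=(c+z-1-(1+v)\delta)^+$. The inequality holds if and only if one of the two terms of the minimum is at most $0$ or at most $c+z-1-(1+v)\delta$. The alternative $b+\delta\le0$ is impossible, and the other three give $M$.

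2. The value $U_p(\delta)$ is the minimum of $(a+w\delta)(b+\delta)$ and of the same expression with $(1,0)$ in place of $(a,w)$. For $(a,w)\ne(0,0)$, the function
$$f(\delta)=(a+w\delta)(b+\delta)-(c-v\delta)^+(z-\delta)^+$$
is continuous, strictly increasing and unbounded on $[0,\infty)$, with $f(0)=-K$. If $K\le0$, it is positive for $\delta>0$. If $K>0$, it has a unique zero $r>0$, where both truncated factors are positive. On $[0,r]$ it then equals $(w-v)\delta^2+S\delta-K$. So $r$ is the least positive root of this polynomial, which is $r(a,w)$.

3. Since $U_p(\delta)>0$, the inequality reads $\min(a+w\delta,b+\delta)\le\min(c-v\delta,z-\delta)$. It holds if and only if one term on the left is at most both terms on the right. This gives $M$. ∎

## 4 Chebyshev distance associated to the second member

In this section the matrix is fixed, that is, $W=0$.

**Theorem 1.** *For every left-continuous t-norm and every system,*

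$$\nabla=\max_{1\le j\le m}\ \min_{1\le i\le n}\ \max_{1\le l\le m}\ \sigma_T\big((\gamma_{ji},0,\beta_j),(\gamma_{li},0,\beta_l)\big).$$

*Proof.* By Proposition 2, it suffices to show that every $\delta\in(\Phi_0,1]$ is admissible. Take $x=e(\delta)$. For a row $j$ with $\beta_j+\delta<1$, choose $i$ with $\tau_{ji}<\delta$. Lemma 2 gives $L_{ji}(\delta)\le x_i<U_{ji}(\delta)$, so $x_i\in H_{ji}(\delta)$ by Lemma 3. Lemma 1 now applies. ∎

Together with Proposition 3, this covers the three cases of [1]. For $w=v=0$ and $a>0$, we get simply $M^+=(cz-ab)^+/(a+c)$ for the product, and $M=\max(1-a-b,(c+z-a-b)/2)$ for Łukasiewicz's t-norm.

**Example 2.** The nilpotent minimum is the discontinuous t-norm equal to $\min(a,b)$ if $a+b>1$, and to $0$ otherwise. Let $p=(a,0,b)$ and $q=(c,0,z)$. The inequality in (3) holds if and only if either $\delta\le1-a-b$, or $\delta<c+z-1$ and the inequality holds for the minimum. Hence

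$$\sigma_T(p,q)=\max\big((1-a-b)^+,\ \min((c+z-1)^+,\sigma_{\min}(p,q))\big).$$

Take the data $\Gamma=\begin{bmatrix}0.6&0.49\\0.26&0.9\end{bmatrix}$ and $\beta=\begin{bmatrix}0.1\\0.4\end{bmatrix}$ of [1]. We find $\tau_{11}=0.3$, $\tau_{12}=0.41$ and $\tau_{22}=0$. So $\nabla=0.3$.

We now determine the t-norms for which Chebyshev approximations always exist. The proof uses the elementary link between cancellation and continuity of the implicator, which we do not claim as new; see [11] for such continuity questions.

**Theorem 2.** *Let $T$ be left-continuous. The distance $\nabla$ is attained for every system if and only if $T$ is conditionally cancellative. For any other $T$, some inconsistent system with two equations and one unknown has $\nabla=0$.*

*Proof.* Let $T$ be conditionally cancellative. The map $y\mapsto(a\to y)$ is increasing and right-continuous. Suppose that its left limit $t$ at some $y>0$ is less than $a\to y$. By (1), every $z\in(t,\,a\to y]$ satisfies $y'<T(a,z)\le y$ for all $y'<y$. So $T(a,z)=y>0$ on a nontrivial interval, a contradiction. Hence $x\mapsto\Gamma\,\Box_\to^{\min}x$ is continuous, $\mathcal D$ is compact, and $\nabla$ is attained.

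Conversely, let $T(a,z)=T(a,z')=y>0$ with $z<z'$. Put $t=\sup_{y'<y}(a\to y')$. By (1), $t\le z<z'\le(a\to y)$. Consider

$$\Gamma=\begin{bmatrix}1\\a\end{bmatrix},\qquad\beta=\begin{bmatrix}y\\t\end{bmatrix}.\tag{4}$$

The first equation forces $x=y$, and then the second one fails. However, the vectors $(y',\,a\to y')\in\mathcal D$ tend to $\beta$ as $y'$ increases to $y$. ∎

By Proposition 1, the continuous t-norms for which $\nabla$ is always attained are exactly the Archimedean ones.

## 5 Chebyshev distance associated to the matrix and the second member

We now determine when the formula survives positive weights. The key step turns the discontinuities of individual contour lines into one gap shared by an interval of levels.

**Lemma 4.** *If $T$ is not contour-dense, there are rationals $y_0$, $b_0$ and $\eta>0$ with $0<y_0-\eta$, $y_0<b_0$ and $b_0+\eta<1$, such that*

$$|y-y_0|\le\eta\ \Longrightarrow\ |(a\to y)-b_0|>\eta\quad\text{for all }a\in[0,1].\tag{5}$$

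*Proof.* Let $J\subseteq(0,1)$ be a non-empty open interval disjoint from $Y_T$. For rationals $0<s<t<1$, let $J_{s,t}$ be the set of $y\in J$ such that $y<s$ and the contour line at level $y$ omits $(s,t)$.

For $y\in J$, the contour line is monotone and discontinuous, with values in $[y,1]$. So the countably many sets $J_{s,t}$ cover $J$. By Baire's theorem, one of them is dense in a non-empty open interval $J'\subseteq J$. In particular, $J'\subseteq(0,s]$.

Suppose that $(a\to y)\in(s,t)$ for some $a$ and some $y\in J'$. By right-continuity, $(a\to y')\in(s,t)$ for all $y'$ slightly greater than $y$. Some of these $y'$ lie in $J_{s,t}$, a contradiction.

It remains to choose rationals with $[y_0-\eta,y_0+\eta]\subseteq J'$ and $[b_0-\eta,b_0+\eta]\subseteq(s,t)$. ∎

**Theorem 3.** *For a left-continuous t-norm $T$, the following statements are equivalent.*

1. *$T$ is contour-dense.*
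2. *For every system and every $W$,*
$$\nabla_W=\max_{1\le j\le m}\ \min_{1\le i\le n}\ \max_{1\le l\le m}\ \sigma_T(p_{ji},p_{li}).$$
3. *For some $\lambda>0$, every system with two equations and one unknown satisfies $\nabla_\lambda=\Phi_\lambda$.*

*Proof.* $1\Rightarrow2$: By Proposition 2, it suffices to show that every $\delta\in(\Phi_W,1]$ is admissible. For each row $j$ with $\beta_j+\delta<1$, select a column $i(j)$ with $\tau_{j\,i(j)}<\delta$. For a selected column $i$, Lemma 2 and the density of $Y_T$ give $x_i\in Y_T$ with

$$e_i(\delta)<x_i<\min_{j:\ i(j)=i}U_{ji}(\delta).$$

Put $x_i=1$ for the other columns. By Lemma 3, $x_{i(j)}\in H_{j\,i(j)}(\delta)$ for each of these rows. So $\delta$ is admissible by Lemma 1.

$2\Rightarrow3$ is immediate.

$3\Rightarrow1$: Suppose that $T$ is not contour-dense, and let $\lambda>0$. Take $y_0,b_0,\eta$ from Lemma 4. Put $a_0=(b_0\to y_0)$, which is less than $1$, and consider

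$$\Gamma=\begin{bmatrix}1\\a_0\end{bmatrix},\qquad\beta=\begin{bmatrix}y_0\\b_0\end{bmatrix}.$$

Let $\delta>0$. We have $L_{11}(\delta)\le y_0$ and $L_{21}(\delta)\le T(a_0,b_0)\le y_0$. We also have $U_{11}(\delta)>y_0$. Since $\overline{a_0}(\lambda\delta)>a_0$, (1) gives $U_{21}(\delta)\ge T(\overline{a_0}(\lambda\delta),b_0)>y_0$. Hence $\Phi_\lambda=0$.

By left-continuity, $L_{11}(\delta)$ tends to $T(1,y_0)=y_0$ as $\delta$ decreases to $0$. Fix $\delta\in(0,\eta]$ with $L_{11}(\delta)\ge y_0-\eta$. If $\delta$ were admissible, Lemma 1 would give $x\ge y_0-\eta$ in $H_{11}(\delta)\cap H_{21}(\delta)$. As $x\le(a'\to x)$ for all $a'$, the first membership gives $x\le y_0+\eta$. The second one then contradicts (5). So $\nabla_\lambda\ge\delta>\Phi_\lambda$. ∎

The formula thus holds for all weights when $T$ is continuous and Archimedean, and also for the discontinuous rotated product of Example 1.

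**Example 3.** Take the data of Example 2 with Łukasiewicz's implication and unit weights. Proposition 3 gives $\tau_{11}=0.15$, $\tau_{12}=0.205$ and $\tau_{22}=0$. So $\nabla_1=0.15$, whereas $\nabla=0.3$. The value $0.15$ is reached by replacing $\gamma_{11}$ with $0.75$ and taking $x=(0,0.3)$, which gives $d=(0.25,0.4)$.

With positive weights, attainment separates the Goguen and Łukasiewicz implications.

**Proposition 4.** *If $T$ is nilpotent, then $\nabla_W$ is always attained. For every other left-continuous $T$, there is an inconsistent system such that $\nabla_\lambda=0$ for all $\lambda>0$.*

*Proof.* If $T$ is nilpotent, the implicator is continuous. The triples $(\delta,\Gamma',x)$ that satisfy Definition 2 with $d=\Gamma'\,\Box_\to^{\min}x$ then form a compact set, whose projection is $E_W$.

Otherwise, (F3) gives a sequence $(a_k,y_k)$ converging to some $(a,y)$, such that the numbers $(a_k\to y_k)$ converge to some $t\ne(a\to y)$. The system (4) is inconsistent. It is the limit of the consistent systems with column $(1,a_k)$ and second member $(y_k,\,a_k\to y_k)$. ∎

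## 6 Hardness for t-norms that are not contour-dense

The t-norm is now fixed, and the input data are rational. To *approximate within a factor $\rho$* means to return a rational number in $[\nabla_W/\rho,\nabla_W]$.

We reduce from monotone satisfiability, which is NP-complete [9, problem LO2]. An instance is a conjunction of clauses, each either *positive* (no variable is negated) or *negative* (every variable is negated). We may assume that every variable occurs.

**Definition 3.** A *switch* consists of cells $p=(a,w,b)$ and $q=(c,v,z)$, a weight $w_0\ge0$, and numbers $0<\delta_0<\delta_1<1-\max(b,z)$, all rational, such that:

- **(S1)** there are $y_p\in H_p(\delta_0)$ and $y_q\in H_q(\delta_0)$, both at least $\max(L_p(\delta_0),L_q(\delta_0))$;
- **(S2)** $H_p(\delta_1)\cap H_q(\delta_1)=\emptyset$;
- **(S3)** $\min(L_p(\delta_1),L_q(\delta_1))\ge w_0\delta_1$.

**Lemma 5.** *Given a switch, it is NP-hard to distinguish $\nabla_W\le\delta_0$ from $\nabla_W\ge\delta_1$ for systems with weights in $\{w,v,w_0\}$. Hence approximation within any factor less than $\delta_1/\delta_0$ is NP-hard.*

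*Proof.* Create one column for each variable and one row for each clause. The row of a positive clause has second member $b$. It has the cell $p$ at the variables of the clause, and the *null cell* $(0,w_0,b)$ elsewhere. The row of a negative clause is built in the same way from $z$, $q$ and the null cell $(0,w_0,z)$. For a null cell, $L$ is identically $0$.

Given a satisfying assignment, put $x_i=y_p$ for the true variables and $x_i=y_q$ for the false ones. By (S1) and Lemma 1, $\nabla_W\le\delta_0$.

Conversely, suppose that $\nabla_W<\delta_1$. Then $\delta_1$ is admissible; take $x$ as in Lemma 1. Every column contains $p$ or $q$, so $x_i\ge w_0\delta_1$ by (S3). At a null cell, every permitted coefficient $a'$ is therefore at most $x_i$, and $(a'\to x_i)=1>\beta_j+\delta_1$. So condition 2 of Lemma 1 is met, in every row, at a variable of the clause.

Declare variable $i$ true if and only if $x_i\in H_p(\delta_1)$. Every positive clause then has a true variable. By (S2), every negative clause has a false one. ∎

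**Theorem 4.** *Let $T$ be a left-continuous t-norm that is not contour-dense.*

1. *When $W$ is part of the input, approximating $\nabla_W$ within any constant factor is NP-hard.*
2. *Suppose also that $T$ is continuous, so that $T$ is any non-Archimedean continuous t-norm. For every rational $\lambda>0$, there is $\rho>1$ such that approximating $\nabla_\lambda$ within $\rho$ is NP-hard.*

*Proof.* In each case we construct a switch.

**1.** Take $y_0,b_0,\eta$ from Lemma 4, and any rational $\delta_0\in(0,\eta)$. Put

$$p=(1,\,1/\delta_0,\,b_0),\qquad q=(1,\,0,\,y_0),\qquad w_0=0,\qquad\delta_1=\eta.$$

We have $L_p(\delta_0)=0$ and $L_q(\delta_0)\le y_0<b_0$. So (S1) holds with $y_p=b_0$ and $y_q=y_0$, both witnessed by $a'=1$. Since $H_q(\eta)=[y_0-\eta,y_0+\eta]$, (S2) follows from (5). Condition (S3) is trivial. The ratio $\delta_1/\delta_0$ can be made arbitrarily large.

**2.** Let $u\in(0,1)$ be idempotent. Choose a rational $\delta_0>0$ with $(3\lambda+2)\delta_0<\min(u,1-u)$, and put $s=\lambda\delta_0$. Choose a rational $a\in(u-s,u]$ and a number $y_p\in(u,a+s)$. The number $t=((a+s)\to y_p)$ lies in $(u,1)$.

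Since $2\delta_0<1-u$, the set $(u+\delta_0,1-\delta_0)\cap[t-\delta_0,t+\delta_0]$ has non-empty interior. Let $b$ be a rational in this set. Put

$$y_q=a-s,\qquad z=y_q-\delta_0,\qquad p=(a,\lambda,b),\qquad q=(1,\lambda,z),\qquad w_0=\lambda.$$

The following strict inequalities hold at $\delta=\delta_0$, and hence at some rational $\delta=\delta_1>\delta_0$:

$$u<b-\delta,\quad b+\delta<1,\quad z+\delta<u,\quad u<1-\lambda\delta,\quad\lambda\delta<\min(a-\lambda\delta,\ z-\delta).$$

For the last one, note that $a-s>z-\delta_0>u-2s-2\delta_0>s$. We check the three conditions.

- (S1): The coefficients $a+s$ and $1$ witness $y_p\in H_p(\delta_0)$ and $y_q\in H_q(\delta_0)$. Moreover, $L_p(\delta_0)\le a-s=y_q<y_p$ and $L_q(\delta_0)\le z<y_q$.
- (S2): If $y\in H_p(\delta_1)$, some value $a'\to y$ lies in $(u,1)$, so $y\ge u$ by (2). If $y\in H_q(\delta_1)$, then $y\le z+\delta_1<u$.
- (S3): By (F2), $L_p(\delta_1)\ge T(a-\lambda\delta_1,u)=a-\lambda\delta_1$ and $L_q(\delta_1)\ge T(u,z-\delta_1)=z-\delta_1$. Both exceed $\lambda\delta_1$. ∎

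The gap $\delta_1-\delta_0$ does not depend on the instance. So, in both cases, even reaching a sufficiently small fixed additive accuracy is NP-hard. For contour-dense t-norms, any fixed accuracy takes $O(m^2n)$ comparisons, by Theorem 3 and Section 3.3.

## 7 The optimal approximation factor for $\min\!-\!\to_G$ composition

Let $T=\min$, so that $a\to y$ equals $1$ if $a\le y$, and $y$ otherwise. For a cell $p=(a,\lambda,b)$ with $b+\delta<1$, the definition of $H_p$ gives

$$H_p(\delta)=\{y\in[0,1]\mid |y-b|\le\delta\ \text{ and }\ y<a+\lambda\delta\}.\tag{6}$$

This suggests one additional term in the formula.

**Notation 3.** For uniform weights $\lambda>0$, put

$$\mu=\min(1,\lambda),\qquad\rho=1+\frac{2\lambda}{1+\mu},\qquad\kappa_{ji}=\min\Big(1-\beta_j,\ \frac{(\beta_j-\gamma_{ji})^+}{1+\lambda}\Big),$$

$$\Psi_\lambda=\max_{1\le j\le m}\ \min_{1\le i\le n}\ \max(\tau_{ji},\kappa_{ji}).$$

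By Proposition 3, $\Psi_\lambda$ is computed with $O(m^2n)$ arithmetic operations and comparisons.

**Theorem 5.** *For the Gödel implication and every $\lambda>0$,*

$$\Psi_\lambda\le\nabla_\lambda\le\rho\,\Psi_\lambda.$$

*If $\lambda$ is rational, approximating $\nabla_\lambda$ within any factor less than $\rho$ is NP-hard. In particular, the threshold is $2$ for $\lambda=1$.*

*Proof.* We proceed in three steps.

**Lower bound.** Let $\delta$ be admissible, take $x$ as in Lemma 1, and fix $j$. If $\beta_j+\delta\ge1$, all $\tau_{ji}$ and $\kappa_{ji}$ are at most $\delta$. Otherwise, take $i$ with $x_i\in H_{ji}(\delta)$. Lemma 2 gives $\tau_{ji}\le\delta$. By (6), $\beta_j-\delta\le x_i<\gamma_{ji}+\lambda\delta$, so $\kappa_{ji}\le\delta$.

**Upper bound.** Since $\nabla_\lambda\le1$, it suffices to show that $\rho\delta$ is admissible whenever $\Psi_\lambda<\delta\le1/\rho$. Put

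$$t=(\rho-1)\mu\delta,\qquad x_i=\min(1,\ e_i(\delta)+t).$$

Then $x\ge e(\delta)\ge e(\rho\delta)$. Let $j$ satisfy $\beta_j+\rho\delta<1$, and choose $i$ with $\max(\tau_{ji},\kappa_{ji})<\delta$. As $\delta<1-\beta_j$, the bound on $\kappa_{ji}$ gives $\gamma_{ji}>\beta_j-(1+\lambda)\delta$. Using $e_i(\delta)\ge L_{ji}(\delta)$ and Lemma 2, we obtain

$$\beta_j-(1+2\lambda)\delta\ \le\ e_i(\delta)\ <\ \min(\gamma_{ji}+\lambda\delta,\ \beta_j+\delta).$$

We add $t$ throughout. Since $2\lambda=(\rho-1)(1+\mu)$, $\mu\le\lambda$ and $\mu\le1$, we get

$$\beta_j-\rho\delta\ \le\ e_i(\delta)+t\ <\ \min(\gamma_{ji}+\lambda\rho\delta,\ \beta_j+\rho\delta)\ <\ 1.$$

So $x_i\in H_{ji}(\rho\delta)$ by (6), and Lemma 1 applies.

**Hardness.** Take rationals $1<\theta_0<\theta_1<\rho$ and a small rational $\varepsilon>0$. Put $\delta_0=\theta_0\varepsilon$, $\delta_1=\theta_1\varepsilon$, $w_0=\lambda$, and

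$$p=\big(\tfrac12+\lambda\varepsilon,\ \lambda,\ \tfrac12+(1+2\lambda)\varepsilon\big),\qquad q=\big(\tfrac12-\lambda\varepsilon,\ \lambda,\ \tfrac12-\varepsilon\big).$$

As $\varepsilon$ tends to $0$, the first and third entries of both cells tend to $1/2$, and so do $L_p(\delta_1)$ and $L_q(\delta_1)$. Thus (S3) and the bound on $\delta_1$ in Definition 3 hold for small $\varepsilon$.

Both $L_p(\delta_0)$ and $L_q(\delta_0)$ are at most $1/2$. By (6), condition (S1) holds with $y_q=\frac12$ and $y_p=\frac12+2\lambda\varepsilon$.

Again by (6), a number $y\in H_p(\delta_1)\cap H_q(\delta_1)$ would satisfy

$$\big(2\lambda-(\theta_1-1)\big)\varepsilon\ \le\ y-\tfrac12\ \le\ \mu(\theta_1-1)\varepsilon.$$

This is impossible, because $(\theta_1-1)(1+\mu)<2\lambda$. So (S2) holds. The ratio $\theta_1/\theta_0$ can be arbitrarily close to $\rho$, and Lemma 5 concludes the proof. ∎

**Example 4.** Let $\lambda=1$, $\Gamma=\begin{bmatrix}0.55\\0.45\end{bmatrix}$ and $\beta=\begin{bmatrix}0.65\\0.45\end{bmatrix}$. We find $\tau_{11}=\kappa_{21}=0$ and $\kappa_{11}=\tau_{21}=0.05$, so $\Psi_1=0.05$. For $\delta<0.1$, the sets $H_{11}(\delta)$ and $H_{21}(\delta)$ are disjoint by (6). Hence $\nabla_1=0.1=2\Psi_1$.

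## 8 Conclusion

The three formulas of [1] are instances of one formula, valid for every left-continuous t-norm when the matrix is fixed. Conditional cancellativity decides whether Chebyshev approximations always exist. When the matrix may also change, density of the levels with a continuous contour line decides between an exact formula and NP-hardness of the weighted problem.

Three questions remain open. First, we proved hardness with uniform weights only for continuous t-norms. For discontinuous ones that are not contour-dense, the formula already fails with uniform weights, but our reduction uses unequal weights. Second, the best approximation factor with uniform weights is not determined here for non-Archimedean continuous t-norms other than the minimum. Third, it would be useful to have an algebraic description of the discontinuous contour-dense t-norms.
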